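# THE ABSOLUTE REGULARITY COEFFICIENT AND THE PRODUCT DENSITY FOR A CLASS OF POISSON CLUSTER PROCESSES

Claude

*Autonomous unpublished manuscript*

Absolute regularity ($\beta$-mixing) is a standard hypothesis for estimating the second-order product density of a point process. We ask, conversely, whether the product density determines the mixing coefficient. It does so, up to constant factors and for every pair of disjoint Borel sets, for stationary Poisson cluster processes in $\mathbb R^d$ that have one-point clusters and whose higher cumulant densities are dominated by the second one. This class contains all Neyman–Scott processes with Poisson cluster sizes and a square-integrable displacement density. For these we also find the order of the mutual information between two sets, and we give a necessary and sufficient criterion for the mixing condition of Heinrich and Liebscher. The required moment of the cluster radius drops from $d$ to $d/2$, which is sharp. If the displacement density is of order $(1+|x|)^{-d-a}$, $a>0$, the exact $\beta$-mixing rate is $t^{-a}$, whereas the known bound is $t^{d-a}$ and needs $a>d$. An example on the line shows that the assumption of one-point clusters cannot be dropped.

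*Keywords:* Poisson cluster process; Neyman–Scott process; absolute regularity; mutual information; product density; pair correlation function

*AMS subject classifications:* Primary: 60G55; Secondary: 60G60, 62M30

## 1. INTRODUCTION

Heinrich and Liebscher [6] obtained rates of strong convergence for kernel estimators of the product density of an absolutely regular point process. The two objects in this statement have a very different status. The product density can be estimated, and it is explicit in many models. The mixing coefficient involves all events in two regions of space, and usually only a coupling bound for it is available. We show that, for a large class of cluster processes, the first object determines the order of the second.

Let $\Psi$ be a stationary simple point process on $\mathbb R^d$ with intensity $\lambda$, reduced second-order product density $\varrho^{(2)}$ and pair correlation function $g=\varrho^{(2)}/\lambda$. Isotropy is not assumed. The covariance density is
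$$\gamma(x)=\lambda\varrho^{(2)}(x)-\lambda^2=\lambda^2(g(x)-1).$$
For disjoint Borel sets $A,B$, let $P_{A,B}$ be the joint law of the restrictions $\Psi_A,\Psi_B$, with marginals $P_A,P_B$. The absolute regularity coefficient and the mutual information are
$$\beta(A,B)=\sup_{\mathcal E}|P_{A,B}(\mathcal E)-(P_A\times P_B)(\mathcal E)|,\qquad I(A,B)=\int\ln\frac{dP_{A,B}}{d(P_A\times P_B)}\,dP_{A,B},$$
with $I=\infty$ if the density does not exist. Write $|x|$ for the maximum norm, $\nu_d$ for Lebesgue measure, $\|\cdot\|_r$ for the $L^r$-norm, and $E_s=[-s,s]^d$. We state the basic hypothesis of [6] in the form in which it is verified there for cluster processes.

**Condition $\beta$** There is a non-increasing function $\beta_\Psi$ with $\lim_{t\to\infty}\beta_\Psi(t)=0$ such that
$$\beta(E_s,E_{s+t}^c)\le\Big(\frac{s\vee t}{t}\Big)^{d-1}\beta_\Psi(t)\qquad\text{for all } s,t\ge1 .$$

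For a Poisson cluster process whose typical cluster has radius $R$ with $\mathsf ER^d<\infty$, one may take
$$\beta_\Psi(t)=c\,\mathsf E R^d\,\mathbf 1(R\ge t/4),\tag{1.1}$$
see Heinrich [5], Heinrich and Molchanov [7], and [6]. This bound counts the clusters that reach across the gap.

The later estimates known to us are also of $L^1$-type. Waagepetersen and Guan [16] and Prokešová and Jensen [15] bound strong mixing coefficients of Neyman–Scott processes. Poinas, Delyon and Lavancier [14] bound those of associated processes through $|\gamma|$, and Cheysson and Lang [2] use association for Hawkes processes. Closest to our question is Poinas [13]. He bounds $\beta(A,B)$ by a series of $L^1$-norms that begins with $4\int_A\int_B|\gamma(x-y)|\,dy\,dx$. For certain determinantal processes he obtains two-sided estimates, with constants that depend exponentially on the volumes of $A$ and $B$. In the other direction, Heinrich and Pawlas [8] derive cumulant bounds from $\beta$-mixing rates.

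For Gaussian processes, by contrast, absolute regularity and mutual information are governed by a Hilbert–Schmidt norm. This goes back to Gelfand and Yaglom and to Ibragimov and Solev, see [10, Ch. IV]. Our aim is an analogous theory for Poisson cluster processes, with constants that do not depend on the sets. The mechanism is that one-point clusters form a Poisson noise, in which a point that has crossed the gap cannot be recognized. Under Condition $\mathcal D$ of Section 2 this leads to matching upper and lower bounds. For Neyman–Scott processes with Poisson cluster sizes and power tails, the gain over (1.1) is the factor $t^d$.

The proofs borrow three tools. Interpolation between a joint infinitely divisible law and the product of its marginals is taken from Houdré, Pérez-Abreu and Surgailis [9]. The Fock space isometry is that of Last and Penrose [11]. Absorbing a perturbation by entropy dissipation is a known device for diffusions, see [1]. Here the dissipation comes from thinning, whose effect on relative entropy was studied by Yu [17].

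Section 2 states the general results, and Section 3 treats Neyman–Scott processes. Section 4 estimates the effect of splitting clusters. The proofs are completed in Sections 5 and 6. The positive constants $c,c',c_1,c_2,\dots$ may depend on the law of $\Psi$, but not on $A,B,s,t$, and $\asymp$ denotes two-sided estimates with such constants.

## 2. RESULTS

From now on $\Psi$ is a stationary Poisson cluster process. Its centres have intensity $\kappa>0$, and its typical cluster $\Psi_c$ has $N$ points, with $0<\mathsf EN^2<\infty$. Thus $\Psi$ is the superposition of a Poisson family of finite configurations $\varphi$ with intensity measure
$$Q=\kappa\int\mathsf P(\Psi_c+u\in\cdot)\,du .$$
The one-point clusters form a stationary Poisson process of intensity $\lambda_1=\kappa\,\mathsf P(N=1)$. The factorial cumulant densities $\gamma_k$, when they exist, are defined by
$$\int\sum_{x_1,\dots,x_k\in\varphi}^{\ne}h(x_1,\dots,x_k)\,Q(d\varphi)=\int h\,\gamma_k\,d\nu_{dk},\qquad h\ge0 .$$
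We always assume that $\gamma_2$ exists. Then $\gamma_2(x,y)=\gamma(x-y)\ge0$ and $\|\gamma\|_1=\kappa\,\mathsf EN(N-1)$.

**Condition $\mathcal D$** We have $\lambda_1>0$, all $\gamma_k$ exist, and there is $0<K<\infty$ such that, for almost all $(x,y)$,
$$\|\gamma_k(x,y,\cdot)\|_r\le K^{k-2}\gamma(x-y),\qquad k\ge3,\quad r=1,2 .$$

**Examples** Condition $\mathcal D$ holds in the following cases.

(a) The clusters have at most two points, and $\lambda_1>0$ (Gauss–Poisson processes).

(b) Given a random function $\phi\ge0$ with $\|\phi\|_1\vee\|\phi\|_2\le K$, the typical cluster is Poisson with intensity $\phi$ (shot-noise Cox processes). Indeed, $\gamma_k(x_1,\dots,x_k)=\kappa\,\mathsf E\int\prod_i\phi(x_i-u)\,du$, and Minkowski's inequality applies. Non-random $\phi$ gives the Neyman–Scott processes with Poisson cluster sizes and square-integrable displacement density.

Let $\mathcal H$ be the set of measurable $h:\mathbb R^d\times\mathbb R^d\to[0,1]$ with
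$$\sup_x\|h(x,\cdot)\|_2\le1,\qquad\sup_y\|h(\cdot,y)\|_2\le1,\qquad\|h\|_2\le1 .$$
Norms of this kind are familiar from moment inequalities for $U$-statistics [4]. Define
$$\sigma(A,B)=\Big(\int_A\int_B\gamma(x-y)^2\,dy\,dx\Big)^{1/2},\qquad\sigma_*(A,B)=\sup_{h\in\mathcal H}\int_A\int_B\gamma(x-y)h(x,y)\,dy\,dx .$$
Always $\sigma_*\le\sigma$. Suppose that $\delta\in(0,\infty)$ bounds both the supremum and the $L^2$-norm of $\gamma$ on a Borel set containing $A-B$. Taking $h=\gamma(x-y)/(\sigma\vee\delta)$ on $A\times B$, first for bounded sets, gives
$$\sigma\wedge(\sigma^2/\delta)\le\sigma_*\le\sigma .\tag{2.1}$$

**Theorem 2.1.** *Under Condition $\mathcal D$,*
$$\beta(A,B)\asymp1\wedge\sigma_*(A,B)$$
*for all disjoint Borel sets $A,B\subseteq\mathbb R^d$.*

The sets may be unbounded, adjacent or interlaced, and no assumption is made on the cluster radius. For the mutual information, the relevant norm is $\sigma$ itself.

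**Theorem 2.2.** *Let $A,B$ be disjoint Borel sets.*

*(i) If Condition $\mathcal D$ holds and $\gamma$ is bounded, then $I(A,B)\ge c\,\sigma(A,B)^2$.*

*(ii) Suppose that $\Psi$ is obtained from a Poisson cluster process satisfying Condition $\mathcal D$ by retaining each point independently with probability $p\in(0,1)$. Then $I(A,B)\le c'\sigma(A,B)^2$.*

The processes of Example (b) satisfy both hypotheses: $\gamma\le\kappa K^2$, and $\Psi$ is the $\frac12$-thinning of the process built from $2\phi$. For them, therefore,
$$I(A,B)\asymp\int_A\int_B(g(x-y)-1)^2\,dy\,dx .\tag{2.2}$$

To characterize Condition $\beta$, put
$$\vartheta(t)^2=\int_{|x|>t}|x|\,\gamma(x)^2\,dx\quad\text{if } d=1,\qquad\vartheta(t)^2=t^d\int_{|x|>t}\gamma(x)^2\,dx\quad\text{if } d\ge2 .$$

**Theorem 2.3.** *Let Condition $\mathcal D$ hold and let $\gamma$ be bounded. Then Condition $\beta$ holds if and only if $\vartheta(t)\to0$ as $t\to\infty$. In that case one may take $\beta_\Psi(t)=c\sup_{u\ge t}\vartheta(u)$.*

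**Remark 1** For $d=1$ the criterion reads $\int|x|(g(x)-1)^2dx<\infty$. It has the same form as the criterion for Gaussian sequences whose spectral density is bounded away from zero and infinity. In any dimension, (2.2) and (5.6) below show that a process of Example (b) obeys the area law $I(E_s,E_s^c)=O(s^{d-1})$ exactly when this integral is finite.

**Remark 2** Condition $\mathcal D$ with $r=1$ bounds the $k$th factorial moment of $N$ by $K^{k-2}\mathsf EN(N-1)$. Hence $N$ has all exponential moments, and Hawkes processes are not covered. Theorems 3.1 and 3.2 allow heavier cluster sizes in the Neyman–Scott case.

## 3. MIXING RATES OF NEYMAN–SCOTT PROCESSES

In this section $\Psi_c=\sum_{i\le N}\delta_{\xi_i}$, where $\xi,\xi_1,\xi_2,\dots$ are i.i.d. with density $f$ and independent of $N$. We assume $\mathsf P(N\ge2)>0$. With $m_k=\mathsf EN(N-1)\cdots(N-k+1)$,
$$\gamma_k(x_1,\dots,x_k)=\kappa\,m_k\int\prod_{i=1}^kf(x_i-u)\,du .$$

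**Condition $\mathcal N$** $\mathsf P(N=1)>0$, and there is $\mu<\infty$ such that $m_k\le\mu^k$ for all $k$.

This covers Poisson cluster sizes, and all bounded ones with $\mathsf P(N=1)>0$. By Minkowski's inequality, Condition $\mathcal N$ and $f\in L^2$ imply Condition $\mathcal D$. They also give $\gamma\le\kappa m_2\|f\|_2^2$. Without any further regularity of $f$, the exponent in (1.1) can then be halved.

**Corollary 3.1.** *Let Condition $\mathcal N$ hold. If $f\in L^2$ and $\mathsf E|\xi|^{d/2}<\infty$, then Condition $\beta$ holds with*
$$\beta_\Psi(t)=c\,\mathsf E|\xi|^{d/2}\mathbf 1(|\xi|>t/2).$$
*There is a bounded density with $\mathsf E|\xi|^q<\infty$ for all $0<q<d/2$ for which Condition $\beta$ fails.*

If $f$ has an integrable, radially non-increasing majorant, no moment of $\xi$ is needed. Put
$$\bar f(r)=\sup_{|x|\ge r}f(x),\qquad\zeta(t)=\int_{t/2}^\infty r^{d-1}\bar f(r)\,dr .$$

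**Theorem 3.1.** *Suppose that $\mathsf P(N=1)>0$, $\mathsf EN^2<\infty$ and $\zeta(1)<\infty$. Then Condition $\beta$ holds. More precisely, for $s,t\ge1$,*
$$\beta(E_s,E^c_{s+t})\le c\Big(\frac{s\vee t}t\Big)^{(d-1)/2}\zeta(t)^{1/2}.$$
*If $N$ has a mixed Poisson distribution, $\zeta(t)^{1/2}$ can be replaced by $\zeta(t)$.*

We do not claim that the rate $\zeta(t)^{1/2}$ is optimal for general $N$. The next theorem gives exact orders.

**Theorem 3.2.** *Let $f(x)\asymp(1+|x|)^{-d-a}$ for some $a>0$. Suppose that $N$ satisfies Condition $\mathcal N$, or is mixed Poisson with $\mathsf EN^4<\infty$. Then*
$$\beta(E_s,E^c_{s+t})\asymp1\wedge\big((s/t)^{(d-1)/2}\,t^{-a}\big)\qquad\text{for } s\ge t\ge1 .$$
*Condition $\beta$ holds with $\beta_\Psi(t)=ct^{-a}$, and every admissible rate is at least $c't^{-a}$.*

For instance, the planar Cauchy cluster process [3] has $a=1$, so its exact rate is $1/t$. The right-hand side of (1.1) is infinite for this model.

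**Remark 3** Let $N$ be Poisson and let $f$ be as in Theorem 3.2. All product densities are then bounded. Under their kernel and smoothness assumptions, the results of [6] for $\beta_\Psi(t)=O(t^{-q})$ (Case (i) of Theorems 2.2, 2.3 and 3.2 there) can be used with $q=a$ instead of $q=a-d$. No larger $q$ is possible.

Without one-point clusters, (1.1) can have the correct order.

**Proposition 3.1.** *Let $d=1$, $N\equiv2$ and $\mathsf E|\xi|<\infty$. Then every admissible rate satisfies $\beta_\Psi(t)\ge c\,\mathsf E(|\xi_1-\xi_2|-t)_+$.*

If $f$ is as in Theorem 3.2 with $a>1$, this process has exact rate $t^{1-a}$. The process with the same $f$, centre intensity $2\kappa$ and Poisson cluster sizes of mean one has the same $\lambda$ and the same $\varrho^{(2)}$, but its exact rate is $t^{-a}$.

## 4. SPLITTING CLUSTERS IN THE PRESENCE OF POISSON NOISE

Both $\beta$ and $I$ are monotone, and continuous along increasing sequences of $\sigma$-fields (for $I$ see [12]). Likewise, $\sigma$ and $\sigma_*$ are the suprema of their values on bounded subsets. In this section and in the proofs of Theorems 2.1 and 2.2, we may therefore take $A$ and $B$ bounded.

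For a configuration $\omega$ and a function $k$, write $\omega(k)=\int k\,d\omega$ and $\bar\omega=\omega-\lambda\nu_d$. Let $N_\varphi$ be the number of points of $\varphi$. For $h\ge0$ put
$$h[\varphi]=\sum_{x\in\varphi_A,\ y\in\varphi_B}h(x,y),\qquad\langle\gamma,h\rangle=\int_A\int_B\gamma(x-y)h(x,y)\,dy\,dx=\int h[\varphi]\,Q(d\varphi).$$
Since $\varphi(k)^2\le N_\varphi\,\varphi(k^2)$,
$$\mathsf E\bar\Psi(k)^2=\int\varphi(k)^2\,Q(d\varphi)\le c_1\|k\|_2^2,\qquad c_1=\kappa\,\mathsf EN^2.\tag{4.1}$$
We shall also use
$$\int N_\varphi^2\,h[\varphi]\,Q(d\varphi)\le c_2\langle\gamma,h\rangle\qquad\text{for } h\ge0 .\tag{4.2}$$
Under Condition $\mathcal D$ this holds with $c_2=K^2+5K+4$, because $n^2=(n-2)(n-3)+5(n-2)+4$. For a Neyman–Scott process with $\mathsf EN^4<\infty$ it holds with $c_2=\mathsf EN^3(N-1)/m_2$.

For a function $G$ of configurations, let $D_xG(\omega)=G(\omega+\delta_x)-G(\omega)$. We quote the following result from [11].

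**Proposition 4.1.** *Let $\Pi$ be a Poisson process of constant intensity $\lambda_*>0$, and let $\mathsf EG(\Pi)^2<\infty$. Put $T_0G=\mathsf EG(\Pi)$ and $T_kG(x_1,\dots,x_k)=\mathsf ED_{x_1}\cdots D_{x_k}G(\Pi)$. Then*
$$\mathsf EG(\Pi)^2=\sum_{k\ge0}\frac{\lambda_*^k}{k!}\|T_kG\|_2^2,\qquad\operatorname{Var}G(\Pi)\le\lambda_*\int\mathsf E(D_xG(\Pi))^2\,dx .\tag{4.3}$$

For $0\le\tau\le1$, let $\Psi_\tau$ be the superposition of three independent Poisson families:

- pieces $\varphi_A+\varphi_B$, where $\varphi$ has intensity measure $\tau Q$;
- pieces $\varphi_A$, where $\varphi$ has intensity measure $(1-\tau)Q$;
- pieces $\varphi_B$, where $\varphi$ has intensity measure $(1-\tau)Q$.

The restrictions of $\Psi_\tau$ to $A$ and $B$ have the laws $P_A$ and $P_B$ for every $\tau$. Their joint law is $P_A\times P_B$ for $\tau=0$ and $P_{A,B}$ for $\tau=1$. Splitting does not affect one-point clusters. Hence, for any $0<\lambda_*\le\lambda_1$, we can write
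$$\Psi_\tau=\Pi+Z_\tau\quad\text{on } A\cup B,\tag{4.4}$$
where $\Pi$ is Poisson with intensity $\lambda_*$ and independent of $Z_\tau$.

Call a measurable function $G$ *tame* if it depends only on $\omega_{A\cup B}$ and is $O((1+\omega(A\cup B))^m)$ for some $m$ with $\mathsf EN^m<\infty$. Put
$$\Delta_\varphi G(\omega)=G(\omega+\varphi_A+\varphi_B)-G(\omega+\varphi_A)-G(\omega+\varphi_B)+G(\omega).$$

**Lemma 4.1.** *For tame $G$,*
$$\frac d{d\tau}\mathsf EG(\Psi_\tau)=\int\mathsf E\Delta_\varphi G(\Psi_\tau)\,Q(d\varphi).$$

*Proof.* The clusters meeting $A\cup B$ have finite $Q$-measure. Integrating over these clusters, put
$$L_1=\int(\delta_{\varphi_A+\varphi_B}-\delta_\emptyset)\,dQ,\qquad L_0=\int(\delta_{\varphi_A}+\delta_{\varphi_B}-2\delta_\emptyset)\,dQ .$$
These belong to the commutative Banach algebra, under convolution, of signed measures on finite configurations with finite $m$th moment. The law of $\Psi_\tau$ is $\exp(\tau L_1+(1-\tau)L_0)$. Its derivative is therefore its convolution with $L_1-L_0$. $\square$

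**Lemma 4.2.** *Let Condition $\mathcal D$ hold, let $\Pi$ be as in Proposition 4.1, and let $G$ be tame. There is a symmetric function $H\ge0$ such that*
$$\Big|\int\mathsf E\Delta_\varphi G(\Pi)\,Q(d\varphi)\Big|\le c_3\langle\gamma,H\rangle,$$
*where $c_3$ depends only on $K$ and $\lambda_*$, and*
$$\|H\|_2^2\le\operatorname{Var}G(\Pi),\quad\|H(x,\cdot)\|_2^2\le\lambda_*\mathsf E(D_xG(\Pi))^2,\quad H(x,y)^2\le\lambda_*^2\,\mathsf E(D_xD_yG(\Pi))^2.\tag{4.5}$$

*Proof.* Put $t_k(x,y)=\|T_kG(x,y,\cdot)\|_2$, where $t_2=|T_2G|$, and define
$$H^2=\sum_{k\ge2}\frac{\lambda_*^k}{k!}\,t_k^2 .$$
The bounds (4.5) follow by applying the isometry in (4.3) to $G$, $D_xG$ and $D_xD_yG$.

By Newton's formula, $G(\omega+\varphi)=\sum_{S\subseteq\varphi}\big(\prod_{x\in S}D_x\big)G(\omega)$. In $\Delta_\varphi G$, only the sets $S\subseteq\varphi_A\cup\varphi_B$ that meet both $A$ and $B$ survive. Thus
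$$\int|\mathsf E\Delta_\varphi G(\Pi)|\,Q(d\varphi)\le\sum_{i,j\ge1}\frac1{i!\,j!}\int_{A^i\times B^j}\gamma_{i+j}\,|T_{i+j}G| .$$
In each integral, fix one variable $x\in A$ and one variable $y\in B$. Apply the Cauchy–Schwarz inequality and Condition $\mathcal D$ to the remaining variables. The sum is then at most
$$\sum_{k\ge2}\frac{2^kK^{k-2}}{k!}\langle\gamma,t_k\rangle\le\Big(\sum_{k\ge2}\frac{4^kK^{2k-4}}{k!\,\lambda_*^k}\Big)^{1/2}\langle\gamma,H\rangle.\qquad\square$$

## 5. PROOFS OF THE RESULTS OF SECTION 2

### 5.1. Proof of Theorem 2.1

Let $G$ be the indicator of an event determined on $A\cup B$. Use (4.4) with $\lambda_*=\lambda_1$, condition on $Z_\tau$, and apply Lemma 4.2 to $G(\cdot+Z_\tau)$. Since $|D_xG|\le1$ and $|D_xD_yG|\le2$, the bounds (4.5) give $H/(1+2\lambda_1)\in\mathcal H$. By Lemma 4.1,
$$|\mathsf EG(\Psi_1)-\mathsf EG(\Psi_0)|\le c_3(1+2\lambda_1)\,\sigma_*(A,B).$$
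This is the upper bound. The lower bound needs less than Condition $\mathcal D$.

**Lemma 5.1.** *If (4.2) holds for all disjoint sets, then $\beta(A,B)\ge c\,(1\wedge\sigma_*(A,B))$.*

*Proof.* The function $r\mapsto\sigma_*(A\cap E_r,B)$ vanishes at $0$. It is continuous, since its increment from $r$ to $r'$ is at most $\|\gamma\|_1\nu_d(E_{r'}\setminus E_r)$. By shrinking $A$ we may thus assume that $\sigma_*=\sigma_*(A,B)\le1$.

Choose $h\in\mathcal H$, vanishing outside $A\times B$, with $\langle\gamma,h\rangle\ge\sigma_*/2$. Put
$$U(\omega)=\iint h(x,y)\,\bar\omega(dx)\,\bar\omega(dy).$$
Adding $\varphi_A$ or $\varphi_B$ to $\omega$ increases $U$ by, respectively,
$$V_A=\sum_{x\in\varphi_A}\bar\omega(h(x,\cdot)),\qquad V_B=\sum_{y\in\varphi_B}\bar\omega(h(\cdot,y)).$$
Adding both increases it by $V_A+V_B+h[\varphi]$. Consequently, for $\chi\in C^2(\mathbb R)$,
$$\Big|\Delta_\varphi(\chi\circ U)-\int_0^{h[\varphi]}\chi'(U+V_A+V_B+v)\,dv\Big|\le\|\chi''\|_\infty|V_AV_B| .\tag{5.1}$$

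Now take $\omega=\Psi_\tau$. Let $h_1(x)=\|h(x,\cdot)\|_2$ and $h_2(y)=\|h(\cdot,y)\|_2$. By (4.1),
$$(\mathsf EV_A^2)^{1/2}\le c_1^{1/2}\varphi_A(h_1),\qquad(\mathsf EV_B^2)^{1/2}\le c_1^{1/2}\varphi_B(h_2).$$
The product $h_1(x)h_2(y)$ again belongs to $\mathcal H$. Hence
$$\int\mathsf E|V_AV_B|\,Q(d\varphi)\le c_1\sigma_*,\qquad\mathsf E|V_A|+\mathsf E|V_B|\le c_1^{1/2}N_\varphi .\tag{5.2}$$

At $\tau=0$, independence and two applications of (4.1) give $\mathsf EU^2\le c_1^2$. Apply Lemma 4.1, (5.1) and (5.2) with $\chi(u)=\sqrt{1+u^2}$, whose first two derivatives are bounded by $1$. This yields
$$\mathsf E|U(\Psi_\tau)|\le1+c_1+(1+c_1)\sigma_*\le2+2c_1,\qquad0\le\tau\le1 .$$

Next take $\chi(u)=\sin\varepsilon u$, for which $\chi'(u)\ge\varepsilon-\varepsilon^2|u|$. Using $h[\varphi]\le N_\varphi^2$ and (4.2), we get
$$\frac d{d\tau}\mathsf E\sin\varepsilon U(\Psi_\tau)\ge\varepsilon\langle\gamma,h\rangle-\varepsilon^2\Big(\int h[\varphi]\big(2+2c_1+c_1^{1/2}N_\varphi+N_\varphi^2\big)\,dQ+c_1\sigma_*\Big)\ge\Big(\frac\varepsilon2-c_4\varepsilon^2\Big)\sigma_* .$$
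The integral of the left-hand side over $[0,1]$ is at most $2\beta(A,B)$. The choice $\varepsilon=1/(4c_4)$ proves the lemma and Theorem 2.1. $\square$

### 5.2. Proof of Theorem 2.2

*Part (i).* Let $h(x,y)=\gamma(x-y)\mathbf 1_A(x)\mathbf 1_B(y)$, so that $\langle\gamma,h\rangle=\sigma^2$. The variable $Y_y=\bar\Psi(h(\cdot,y))$ is a function of $\Psi_A$. By (4.1),
$$\mathsf EY_y^2\le c_1\|\gamma\|_2^2,\qquad\int_B\mathsf EY_y^2\,dy\le c_1\sigma^2 .$$
Fix $L>0$ with $L^2\ge2c_1\|\gamma\|_2^2$ and $L\ge2c_2\|\gamma\|_\infty$. Let $\theta(z)=(-2L)\vee(z\wedge2L)$. Since $\theta$ is non-decreasing and $\mathsf P(|Y_y|\le L)\ge\frac12$,
$$\mathsf E[\theta(Y_y+z)-\theta(Y_y)]\ge\tfrac12(z\wedge L)\ge\tfrac12(z-z^2/L),\qquad z\ge0 .$$

Put $V=\int_B\theta(Y_y)\,\bar\Psi(dy)$ and $z_y=\varphi(h(\cdot,y))$. Note that $0\le z_y\le\|\gamma\|_\infty N_\varphi$. The Mecke formula for the Poisson family of clusters, together with (4.2), gives
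$$\mathsf EV=\int\sum_{y\in\varphi_B}\mathsf E[\theta(Y_y+z_y)-\theta(Y_y)]\,Q(d\varphi)\ge\frac12\int h[\varphi]\Big(1-\frac{\|\gamma\|_\infty N_\varphi}L\Big)Q(d\varphi)\ge\frac{\sigma^2}4 .$$

If $|k|\le1$ and $k$ has bounded support, then
$$\ln\mathsf Ee^{\bar\Psi(k)}=\int\big(e^{\varphi(k)}-1-\varphi(k)\big)\,Q(d\varphi)\le c_5\|k\|_2^2,$$
where $c_5=\kappa\,\mathsf EN^2e^N$ is finite by Remark 2. For $0<\varepsilon\le1/(2L)$, let
$$F=\varepsilon V-c_5\varepsilon^2\int_B\theta(Y_y)^2\,dy .$$
Integrating first over $\Psi_B$ shows that $\int e^F\,d(P_A\times P_B)\le1$. The variational inequality for relative entropy now yields
$$I(A,B)\ge\int F\,dP_{A,B}\ge(\varepsilon/4-c_1c_5\varepsilon^2)\,\sigma^2 .$$
A small fixed $\varepsilon$ proves (i).

*Part (ii).* It suffices to bound the mutual information between the counts in finitely many disjoint cells $C_1,\dots,C_m$ of positive volume, each contained in $A$ or in $B$.

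Let $\tilde\Psi$ be the process before thinning, let $\tilde\lambda_1$ be the intensity of its one-point clusters, and put $b=-\ln p$. We rejoin the split clusters and thin at the same time. Let $X_\tau\in\mathbb N_0^m$ be the vector of cell counts of the $e^{-b\tau}$-thinning of $\tilde\Psi_\tau$. Let $u_\tau$ be its probability function, and let $w_\tau$ be the product of its $A$- and $B$-marginals. Put
$$I(\tau)=\sum_nu_\tau(n)\ln u_\tau(n)-\sum_nw_\tau(n)\ln w_\tau(n).$$
Then $I(0)=0$, and $I(1)$ is the quantity to be bounded.

Let $Q^\tau$ be the cluster measure of the $e^{-b\tau}$-thinning of $\tilde\Psi$. Thinning multiplies the $k$th cumulant density by $e^{-bk\tau}$. So $Q^\tau$ satisfies Condition $\mathcal D$ with one $K$ for all $\tau$, and its covariance density is at most $p^{-2}\gamma$. Its one-point clusters have intensity at least $\lambda_*=p\tilde\lambda_1$.

Write $\nabla_lG(n)=G(n+e_l)-G(n)$, where $e_l$ is the $l$th unit vector. Splitting and thinning commute. Hence, for $G$ of polynomial growth on $\mathbb N_0^m$, regarded as a function of the configuration,
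$$\frac d{d\tau}\mathsf EG(X_\tau)=\int\mathsf E\Delta_\varphi G(X_\tau)\,Q^\tau(d\varphi)-b\sum_{l,n}r_l(n)\nabla_lG(n),\qquad r_l(n)=(n_l+1)u_\tau(n+e_l).\tag{5.3}$$
The first term comes from Lemma 4.1. The second comes from the generator of independent deaths at rate $b$.

By (4.4), $X_\tau$ has an independent summand $Y$ with independent Poisson coordinates of means $\pi_l=\lambda_*\nu_d(C_l)$. The same is true of the law $w_\tau$. Since $\mathsf E\,Y_l\mathbf 1(X_\tau=n+e_l)=\pi_lu_\tau(n)$, and likewise for $w_\tau$, it follows that
$$(n_l+1)u_\tau(n+e_l)\ge\pi_lu_\tau(n),\qquad(n_l+1)w_\tau(n+e_l)\ge\pi_lw_\tau(n).\tag{5.4}$$

Iterating (5.4) shows that $|\ln u_\tau(n)|$ and $|\ln w_\tau(n)|$ are $O(1+|n|^2)$, uniformly in $\tau$. The cluster sizes have all moments, so by (5.3) the derivatives $\partial_\tau u_\tau(n)$ and $\partial_\tau w_\tau(n)$ decay faster than any power of $|n|$, uniformly in $\tau$. Thus $I(\tau)$ may be differentiated term by term. The laws $u_\tau$ and $w_\tau$ have the same marginals, and $\ln w_\tau$ is a sum of a function of the $A$-counts and a function of the $B$-counts. Therefore
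$$I'(\tau)=\sum_n\partial_\tau u_\tau(n)\,G(n),\qquad G=\ln(u_\tau/w_\tau).$$
So $I'(\tau)$ is the right-hand side of (5.3) for this $G$. Put $\mathcal J=\sum_l\pi_l\,\mathsf E(\nabla_lG(X_\tau))^2$, which is finite.

For the first term of (5.3), condition on everything except the Poisson summand. Lemma 4.2, the Poincaré inequality in (4.3) and Jensen's inequality bound this term by $c_3p^{-2}\sigma\sqrt{\mathcal J}$.

For the second term, observe that
$$\sum_nr_l(n)e^{-\nabla_lG(n)}=\sum_nu_\tau(n)\frac{(n_l+1)w_\tau(n+e_l)}{w_\tau(n)}=\sum_nr_l(n).\tag{5.5}$$
Indeed, the fraction depends only on the counts on the side of $C_l$. So $u_\tau$ can be replaced by $w_\tau$ in the middle sum, which then equals the mean count in $C_l$.

With $z=\nabla_lG(n)$, the two inequalities (5.4) give $r_l(n)\ge\pi_lu_\tau(n)(1\vee e^z)$. Moreover,
$$(1\vee e^z)(e^{-z}-1+z)\ge z^2/2 .$$
This is clear for $z\le0$, and for $z\ge0$ the left-hand side equals $\int_0^zve^v\,dv$. Using (5.5), we obtain
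$$\sum_{l,n}r_l(n)\nabla_lG(n)=\sum_{l,n}r_l(n)\big(e^{-\nabla_lG(n)}-1+\nabla_lG(n)\big)\ge\mathcal J/2 .$$
Altogether,
$$I'(\tau)\le c_3p^{-2}\sigma\sqrt{\mathcal J}-\frac b2\mathcal J\le\frac{c_3^2}{2bp^4}\,\sigma^2 .$$
The constant does not depend on the cells, so integration over $\tau$ proves (ii). $\square$

### 5.3. Proof of Theorem 2.3

The set $\{x\in E_s:x+z\notin E_{s+t}\}$ is a union of $d$ slabs. The largest of them has volume $(2s)^{d-1}\big(2s\wedge(|z|-t)_+\big)$. Hence, for $s>0$ and $t\ge0$,
$$\sigma(E_s,E_{s+t}^c)^2\asymp s^{d-1}\int\big(s\wedge(|z|-t)_+\big)\,\gamma(z)^2\,dz .\tag{5.6}$$
Since $\gamma$ is bounded and integrable, Theorem 2.1 and (2.1) give $c(1\wedge\sigma^2)\le\beta\le c'\sigma$.

Let $d\ge2$. By (5.6), $\sigma\le c(s/t)^{d/2}\vartheta(t)$. Because $d/2\le d-1$, this proves sufficiency and the stated rate. Taking $s=t$ gives $\sigma^2\ge c\,\vartheta(2t)^2$. Thus every admissible rate satisfies
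$$\beta_\Psi(t)\ge c\,\big(1\wedge\vartheta(2t)^2\big),$$
which proves necessity.

Let $d=1$. Then $\sigma\le c\,\vartheta(t)$ for all $s$, and $\liminf_{s\to\infty}\sigma^2\ge c\,\vartheta(2t)^2$. The same conclusions follow. $\square$

## 6. PROOFS OF THE RESULTS OF SECTION 3

### 6.1. Proof of Corollary 3.1

We have $\gamma(z)=\kappa m_2\int f(u)f(u+z)\,du$. If $|z|>t$, one of the two arguments has norm greater than $t/2$. Young's inequality gives
$$\Big(\int_{|z|>t}\gamma(z)^2\,dz\Big)^{1/2}\le2\kappa m_2\|f\|_2\,\mathsf P(|\xi|>t/2).$$
For $d\ge2$, this implies $\vartheta(t)\le c\,\mathsf E|\xi|^{d/2}\mathbf 1(|\xi|>t/2)$. For $d=1$, put $\eta=|\xi_1|\wedge|\xi_2|\le|\xi_1|^{1/2}|\xi_2|^{1/2}$. Then
$$\vartheta(t)^2=\int_0^\infty\int_{|z|>u\vee t}\gamma(z)^2\,dz\,du\le c\int_0^\infty\mathsf P(2\eta>u\vee t)\,du\le c'\big(\mathsf E|\xi|^{1/2}\mathbf 1(|\xi|>t/2)\big)^2 .$$
Theorem 2.3 yields the first assertion.

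For the second, let $f=p_k$ on the cube $[0,1)^d+(2^k-1)e_1$, $k\ge0$, and $f=0$ elsewhere, with $p_k$ proportional to $2^{-kd/2}$. All moments of order less than $d/2$ are finite. On the unit cube centred at $(2^k-1)e_1$ we have $\gamma\ge\kappa m_2\,2^{-d}p_0p_k$. Hence, for $k\ge2$,
$$\vartheta(2^{k-1})^2\ge c\,2^{kd}p_k^2=c' .$$
By Theorem 2.3, Condition $\beta$ fails. $\square$

### 6.2. Proof of Theorem 3.1

Put $A=E_s$ and $B=E_{s+t}^c$. For a centre $u$, let
$$r(u)=t/2+\big|\,|u|-s-t/2\,\big| .$$
Call a point of its cluster *near* if its displacement satisfies $|\xi|<r(u)$, and *far* otherwise. Near points of centres in $E_{s+t/2}$ avoid $B$, and near points of the other centres avoid $A$. We shall replace the far points by an independent Poisson process.

Let $J$ and $J'$ be the numbers of far and near points of the cluster at $u$. Put $\varepsilon_u=\mathsf P(|\xi|\ge r(u))$. Centres with $\varepsilon_u=0$ have no far points and can be ignored below. A far point has a density $f_u$ with $\|f_u\|_2^2\le\bar f(r(u))/\varepsilon_u$. Define
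$$v=\kappa\int\Big(\mathsf EJ(J-1)+4\,\mathsf E\big[\mathsf E(J\mid J')^2\big]\Big)\|f_u\|_2^2\,du .$$

Set aside each one-point cluster, together with its centre, with probability $\frac12$. The points set aside form a Poisson process $\Pi$ of intensity $\lambda_*=\lambda_1/2$, independent of the remaining clusters. The intensity measure of the remaining clusters lies between one half of the original measure and the original measure.

Condition on the remaining centres and their near points. The far points of the cluster at $u$ are then a random number of i.i.d. points with density $f_u$. This number has a conditional mean $\mu_u\le2\,\mathsf E(J\mid J')$.

*First replacement.* Let $G$ be the indicator of an event in a bounded region. Let $S_j$ consist of $j$ i.i.d. points with density $f_u$, and let $Z$ be any configuration independent of these points and of $\Pi$. The second differences of $\chi(j)=\mathsf EG(\Pi+Z+S_j)$ are averages of integrals $\iint f_u(x)f_u(y)\,T_2\tilde G(x,y)\,dx\,dy$ with indicators $\tilde G$. By (4.3), they are bounded by $\|f_u\|_2^2/\lambda_*$. Hence
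$$\big|\chi(j)-\chi(0)-j(\chi(1)-\chi(0))\big|\le j(j-1)\,\|f_u\|_2^2/(2\lambda_*).$$

Now replace the numbers of far points, one cluster at a time, by Poisson numbers with the same means $\mu_u$. The linear terms cancel. Only finitely many clusters affect $G$, so we may pass to the limit of infinitely many replacements. After averaging over the conditioning, the total variation cost is at most $v/(2\lambda_*)$.

*Second replacement.* Together with $\Pi$, the new far points are conditionally Poisson with intensity $\lambda_*+\Lambda$, where $\Lambda=\sum_u\mu_uf_u$. Poisson processes with intensities $\Lambda',\Lambda''$ have Hellinger affinity $\exp\big(-\frac12\|\sqrt{\Lambda'}-\sqrt{\Lambda''}\|_2^2\big)$. Their total variation distance is therefore at most $\|\sqrt{\Lambda'}-\sqrt{\Lambda''}\|_2$. By the variance formula for Poisson sums, $\mathsf E\|\Lambda-\mathsf E\Lambda\|_2^2\le v$. So replacing $\Lambda$ by $\mathsf E\Lambda$ costs at most $\sqrt{v/(4\lambda_*)}$.

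The resulting process has independent restrictions to $A$ and $B$. Thus $\beta(A,B)$ is at most three times the sum of the two costs. Since $\beta\le1$, this gives $\beta(A,B)\le c\sqrt v$.

It remains to bound $v$. Both expectations in its definition are at most $\mathsf EJ^2\le\varepsilon_u\mathsf EN^2$. Therefore
$$v\le c\int\bar f(r(u))\,du\le c'\int_{t/2}^\infty(s+r)^{d-1}\bar f(r)\,dr\le c_6\Big(\frac{s\vee t}t\Big)^{d-1}\zeta(t).$$

If $N$ is Poisson with random mean $W$, then $J$ and $J'$ are independent given $W$, so that $\mathsf E(J\mid J')=\varepsilon_u\mathsf E(W\mid J')$. Both expectations are then at most $\varepsilon_u^2\,\mathsf EW^2$. Since $\varepsilon_u\le c\,\zeta(t)$, the bound on $v$ gains a further factor $\zeta(t)$. $\square$

### 6.3. Proof of Theorem 3.2

The assumption on $f$ implies $\gamma(x)\asymp(1+|x|)^{-d-a}$. By (5.6),
$$\sigma(E_s,E_{s+t}^c)\le c\,(s/t)^{(d-1)/2}\,t^{-a}\qquad\text{for all } s,t\ge1 .$$
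For $s\ge t$ the reverse inequality also holds, as one sees by restricting the integral to $|z|\ge2t$.

The upper bounds on $\beta$, including Condition $\beta$, follow from Theorem 2.1 under Condition $\mathcal N$. In the mixed Poisson case they follow from Theorem 3.1, since $\zeta(t)\asymp t^{-a}$.

For $s\ge t$ we may take $\delta=ct^{-a-d/2}\le c'\sigma$ in (2.1), so that $\sigma_*\asymp\sigma$. In both cases (4.2) holds, and Lemma 5.1 gives the lower bound. The choice $s=t$ proves the last assertion. $\square$

### 6.4. Proof of Proposition 3.1

Let $M(x)$ count the clusters $\{y,y'\}$ with $y\le x<y'$, and put $S(x)=(-1)^{M(x)}$. The number of clusters counted by both $M(0)$ and $M(t)$ is Poisson with mean
$$\ell_t=\kappa\,\mathsf E(|\xi_1-\xi_2|-t)_+ .$$
It follows that
$$\mathsf ES(x)=e^{-2\ell_0},\qquad\operatorname{Cov}(S(0),S(t))=e^{-4\ell_0}\big(e^{4\ell_t}-1\big).$$
The covariance tends to zero. Hence, for either choice of sign,
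$$\frac1L\int_0^LS(x)S(x\pm y)\,dy\longrightarrow e^{-2\ell_0}S(x)\quad\text{in } L^2\text{ as } L\to\infty .$$
But $S(x)S(x')=(-1)^{\Psi((x,x'])}$ for $x<x'$. Thus $S(0)$ is almost surely a function of $\Psi_{(-\infty,0]}$, and $S(t)$ is almost surely a function of $\Psi_{(t,\infty)}$. Using stationarity and letting $s\to\infty$ in Condition $\beta$, we conclude that
$$\beta_\Psi(t)\ge\beta\big((-\infty,0],(t,\infty)\big)\ge\tfrac12\operatorname{Cov}(S(0),S(t))\ge2e^{-4\ell_0}\ell_t .\qquad\square$$

## References

[1] Bogachev, V. I., Röckner, M. and Shaposhnikov, S. V. (2016). Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* **271**, 1262–1300.

[2] Cheysson, F. and Lang, G. (2022). Spectral estimation of Hawkes processes from count data. *Ann. Statist.* **50**; arXiv:2003.04314.

[3] Ghorbani, M. (2013). Cauchy cluster process. *Metrika* **76**, 697–706.

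[4] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II*, Birkhäuser, 13–38.

[5] Heinrich, L. (1994). Normal approximation for some mean-value estimates of absolutely regular tessellations. *Math. Methods Statist.* **3**, 1–24.

[6] Heinrich, L. and Liebscher, E. (1997). Strong convergence of kernel estimators for product densities of absolutely regular point processes. *J. Nonparametr. Statist.* **8**, 65–96.

[7] Heinrich, L. and Molchanov, I. S. (1999). Central limit theorem for a class of random measures associated with germ-grain models. *Adv. Appl. Probab.* **31**, 283–314.

[8] Heinrich, L. and Pawlas, Z. (2013). Absolute regularity and Brillinger-mixing of stationary point processes. *Lithuanian Math. J.* **53**, 293–310.

[9] Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* **4**, 651–668.

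[10] Ibragimov, I. A. and Rozanov, Yu. A. (1978). *Gaussian Random Processes.* Springer.

[11] Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150**, 663–690.

[12] Pinsker, M. S. (1964). *Information and Information Stability of Random Variables and Processes.* Holden-Day.

[13] Poinas, A. (2019). A bound of the $\beta$-mixing coefficient for point processes in terms of their intensity functions. *Statist. Probab. Lett.* **148**; arXiv:1806.05910.

[14] Poinas, A., Delyon, B. and Lavancier, F. (2019). Mixing properties and central limit theorem for associated point processes. *Bernoulli* **25**, 1724–1754.

[15] Prokešová, M. and Jensen, E. B. V. (2013). Asymptotic Palm likelihood theory for stationary point processes. *Ann. Inst. Statist. Math.* **65**, 387–412.

[16] Waagepetersen, R. and Guan, Y. (2009). Two-step estimation for inhomogeneous spatial point processes. *J. R. Stat. Soc. B* **71**, 685–702.

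[17] Yu, Y. (2009). Monotonic convergence in an information-theoretic law of small numbers. *IEEE Trans. Inform. Theory* **55**, 5412–5422.
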